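\documentclass[conference]{IEEEtran}

\usepackage[cmex10]{amsmath}
\usepackage{amsthm, amssymb}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\UIC}{\mathrm{UIC}}
\newcommand{\USC}{\mathrm{USC}}

\begin{document}
\sloppy

\title{On the Zero-Rate Threshold for Unique Decoding from Uniformly Random Insertions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A codeword of length $n$ over a fixed alphabet of size $q$ receives $\tau n$ uniformly random insertions. It is uniquely decoded if no other codeword is a subsequence of the received word. We determine the threshold on $\tau$ below which codes of positive rate can be uniquely decoded with probability tending to one.

The threshold is $q$ for every $q\ge 3$. For $q=2$ it is $1.50975\ldots$, the real root of $\tau^3+2\tau^2=8$. Uniformly random codes and codes for worst-case list decoding stop at $q-1$. For each fixed $\tau$ below the threshold, we give codes with polynomial-time encoding and decoding whose decoder may report failure but never returns a wrong codeword. For each fixed $\tau$ above the binary threshold, every binary code with at least three codewords has average probability of unique decoding at most $2/3+o(1)$.
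\end{abstract}

\section{Introduction}

When a channel only inserts symbols, the transmitted codeword is always a subsequence of the received word. If no other codeword is a subsequence, the receiver knows the message with certainty. Decoding only in this case is known as zero-undetected-error, or erasures-only, decoding \cite{Forney}, \cite{CN}.

Motivated by long-term storage, Mazooji \cite{Mazooji} studied the probability of this event for the \textit{uniform $t$-insertion channel}, which makes $t$ successive insertions with uniformly random positions and symbols. The general upper bound in \cite{Mazooji} is attained by a code of two constant words. For length $n$ and alphabet size $q$, it falls from one to zero near $t=qn$. A code with two words stores only one bit, however. In this paper we ask how many random insertions a code of \textit{positive rate} can survive.

Write $t=\tau n$. Thresholds of this kind have mostly been studied for worst-case errors. Bukh, Guruswami and H{\aa}stad \cite{BGH} constructed binary codes of positive rate that correct any $\tau n$ insertions for $\tau<\sqrt2-1$, and a recent preprint of Hamai \cite{Hamai} shows that this is optimal. For list decoding from worst-case insertions the threshold is $q-1$. The upper bound is noted by Haeupler, Shahrasbi and Sudan \cite{HSS}, and codes approaching it are due to Guruswami, Haeupler and Shahrasbi \cite{GHS}. Con, Doron and Ribeiro \cite{CDR} found the exact binary list-decoding capacity.

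A sparse random subcode of a list-decodable code is uniquely decodable from random insertions. These results therefore give positive rate in our problem for $\tau<q-1$, which is the largest range we know of from earlier work. That value is a natural barrier. With $(q-1)n$ insertions an adversary can turn all codewords into one word, and we recall in Section V that uniformly random codes fail at the same point even against random insertions.

We show that the true threshold is larger for every alphabet. It equals
\begin{equation}\label{eq:tau}
\tau_q=\begin{cases} 1.50975\ldots & \text{for } q=2,\\ q & \text{for } q\ge3,\end{cases}
\end{equation}
where $\tau_2$ is the real root of $\tau^3+2\tau^2=8$, or twice the reciprocal of the plastic number. Thus for $q\ge3$, exponentially many codewords tolerate the same fraction of insertions as two codewords do. For $q=2$ there is an interval, $\tau_2<\tau<2$, in which two codewords can be reliably decoded and three cannot.

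The binary upper bound comes from an inequality that holds for any three binary words. The codes are concatenations of two periodic patterns with long runs. Periodic inner words with long runs were used against worst-case errors in \cite{BGH}, \cite{GHS}, and our outer code is that of Schulman and Zuckerman \cite{SZ}. The patterns and their analysis are specific to random insertions.

Section II fixes notation and gives two basic lemmas. Section III proves the upper bounds, and Section IV constructs the codes. Section V shows that the constant in the binary bound is tight, compares with the other insertion channel of \cite{Mazooji}, and lists open questions. Section VI concludes. One longer proof is deferred to the appendix.

\section{Preliminaries}

Let $\F_q=\{0,1,\ldots,q-1\}$ with $q\ge2$. We write $|x|$ for the length of a word $x$, and $x^r$ for $r$ consecutive copies of $x$. We write $z\preceq y$ if $z$ is a subsequence of $y$. A \textit{substring} is a subsequence in consecutive positions. The Levenshtein distance $d_L$ counts insertions and deletions, so two words of length $N$ with a common subsequence of length $\nu$ are at distance at most $2(N-\nu)$. Asymptotic statements refer to $n\to\infty$ with $q$ and $\tau$ fixed.

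We use the measures of \cite{Mazooji}. For a code $C\subseteq\F_q^n$ of size $M$ and an insertion channel $K$, let $f_K(c,C)$ be the probability that, when $c\in C$ is sent, no other codeword is a subsequence of the output. Put
\[ W_K(C)=\min_{c\in C}f_K(c,C),\quad U_K(C)=\frac1M\sum_{c\in C}f_K(c,C). \]
The uniform $t$-insertion channel is denoted by $\UIC_t$.

It is easier to work with independent insertions, as is common in trace reconstruction \cite{HPP}. For $a>0$, a \textit{burst} is a word of independent uniform symbols whose length is $j\ge0$ with probability $(qa)^j/(1+qa)^{j+1}$. On average a burst contains $a$ copies of each symbol. Let $Y_a(x)$ be obtained by placing an independent burst in front of every symbol of $x$. Let $Y_a^+(x)$ be $Y_a(x)$ followed by one more burst.

Let $T_a$ be the total length of $n+1$ independent bursts. By Chernoff's bound, $\Pr[T_a\ge\tau n]=e^{-\Omega(n)}$ if $\tau>qa$, and $\Pr[T_a\le\tau n]=e^{-\Omega(n)}$ if $\tau<qa$.

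\begin{lemma}\label{lem:compare}
Let $x\in\F_q^n$, and let $\mathcal A$ be a set of words closed under taking supersequences. Let $p_t$ be the probability that $\UIC_t$ maps $x$ into $\mathcal A$, and let $p=\Pr[Y_a^+(x)\in\mathcal A]$. Then
\[ p-\Pr[T_a>t]\le p_t\le p+\Pr[T_a<t]. \]
\end{lemma}

\begin{IEEEproof}
In $\UIC_t$, each set of $t$ output positions is the set of inserted positions for exactly $t!$ sequences of position choices. In $Y_a^+(x)$, all vectors of burst lengths with sum $t$ are equally likely. Hence $Y_a^+(x)$, conditioned on having $t$ insertions, is distributed as the output of $\UIC_t$. This gives $p=\E[p_{T_a}]$. Both inequalities follow because $p_t$ is nondecreasing in $t$.
\end{IEEEproof}

For words $x,z$ of any lengths, define
\[ V(x,z)=\Pr[z\preceq Y_a(x)], \]
where $a$ will be clear from context. If $x$ is a substring of $\tilde x$ and $\tilde z$ is a substring of $z$, then
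\begin{equation}\label{eq:mono}
V(x,z)\le V(\tilde x,\tilde z).
\end{equation}
Also, $z_1z_2\preceq y_1y_2$ implies $z_1\preceq y_1$ or $z_2\preceq y_2$. A union bound then gives, for any words $x_i,z_i$,
\begin{equation}\label{eq:split}
V(x_1\cdots x_h,\;z_1\cdots z_h)\le\sum_{i=1}^hV(x_i,z_i).
\end{equation}

Levenshtein \cite{Lev} counted common supersequences by splitting on the first symbol, and \cite{Mazooji} relies on that recursion. The same step gives a recursion for $V$.

\begin{lemma}\label{lem:rec}
Let $x=\sigma x'$ and $z=\sigma'z'$ with $\sigma,\sigma'\in\F_q$. Then
\[ (1+a)V(x,z)=aV(x,z')+\begin{cases}V(x',z')&\text{if }\sigma=\sigma',\\ V(x',z)&\text{if }\sigma\ne\sigma'.\end{cases} \]
\end{lemma}

\begin{IEEEproof}
With probability $1/(1+qa)$, the word $Y_a(x)$ begins with the original symbol $\sigma$ and continues as $Y_a(x')$. For each of the $q$ symbols, with probability $a/(1+qa)$ it begins with an inserted copy of that symbol and continues as a fresh copy of $Y_a(x)$.

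The continuation must contain $z'$ if the first symbol is $\sigma'$, and must contain $z$ otherwise. So $(1+qa)V(x,z)$ equals $(q-1)aV(x,z)$ plus the right side of the stated identity.
\end{IEEEproof}

Finally, put $a_q=\tau_q/q$. Thus $a_q=1$ for $q\ge3$, and $a_2=0.75487\ldots$ is the real solution of $a^2(1+a)=1$.

\section{Bounds for Insertions}

We start from the bound in \cite[Theorem 4]{Mazooji}. Written as a binomial tail, it says that every $C\subseteq\F_q^n$ with $|C|\ge2$ and every $c\in C$ satisfy
\begin{equation}\label{eq:two}
f_{\UIC_t}(c,C)\le\Pr[\mathrm{Bin}(t,1/q)<n],
\end{equation}
with equality for $C=\{0^n,1^n\}$. The right side is $e^{-\Omega(n)}$ when $t\ge\tau n$ and $\tau>q$. This is the upper bound we need for $q\ge3$.

To see why the binary case differs, consider constant words. Typically, insertions into $0^n$ produce a word with about $(1+a)n$ zeros. Insertions into $0^{(1+a)n}$ produce about $a(1+a)n$ ones, and insertions into $1^{a(1+a)n}$ produce about $a^2(1+a)n$ zeros. This cycle of three steps returns to its starting length when $a=a_2$. The next theorem shows that no three binary words do better.

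\begin{theorem}\label{thm:three}
Let $q=2$ and $a=a_2$. For all binary words $x,y,z$, of any lengths,
\[ V(x,y)+V(y,z)+V(z,x)\ge1. \]
\end{theorem}

\begin{IEEEproof}
Call the sum $S(x,y,z)$. We use induction on $|x|+|y|+|z|$. If a word is empty, one of the three terms equals $1$. Otherwise, let $x',y',z'$ be the words with their first symbols removed.

Suppose all three words begin with the same symbol. By \eqref{eq:mono}, $V(x,y')\ge V(x',y')$, so Lemma \ref{lem:rec} gives $V(x,y)\ge V(x',y')$. The same holds for the other two terms. Hence $S(x,y,z)\ge S(x',y',z')\ge1$.

In the remaining case, exactly two of the words begin with the same symbol, because the alphabet is binary. As $S$ is invariant under cyclic shifts, we may assume that they are $x$ and $y$. Lemma \ref{lem:rec} gives
\begin{align*}
V(x',y')+aV(x,y')&=(1+a)V(x,y),\\
V(y',z)+aV(y,z')&=(1+a)V(y,z),\\
V(z',x)+aV(z,x')&=(1+a)V(z,x).
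\end{align*}
Put $\kappa=1+a+a^2$. Multiply the first identity by $a$ and add $V(x,y)$. Multiply the second by $a+a^2$ and use $a(a+a^2)=1$. Add $a^2V(z,x)$ to the third. We obtain
\begin{align*}
aV(x',y')+a^2V(x,y')+V(x,y)&=\kappa V(x,y),\\
aV(y',z)+a^2V(y',z)+V(y,z')&=\kappa V(y,z),\\
aV(z,x')+a^2V(z,x)+V(z',x)&=\kappa V(z,x).
\end{align*}
Summing by columns,
\[ \kappa S(x,y,z)=aS(x',y',z)+a^2S(x,y',z)+S(x,y,z'). \]
By the inductive hypothesis, the right side is at least $\kappa$.
\end{IEEEproof}

Averaging Theorem \ref{thm:three} over a code bounds the probability of unique decoding. It also bounds the probability of a short list.

\begin{theorem}\label{thm:upper}
Fix $\tau>\tau_2$ and let $t\ge\tau n$. Send a uniformly random codeword of a code $C\subseteq\F_2^n$ of size $M\ge3$ through $\UIC_t$. Let $\Lambda$ be the number of codewords that are subsequences of the output. Then for every $J\ge1$,
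\[ \Pr[\Lambda\le J]\le\frac23+\frac{J-1}{M-1}+e^{-\Omega(n)}, \]
where the last term depends only on $\tau$ and $n$. In particular,
\[ W_{\UIC_t}(C)\le U_{\UIC_t}(C)\le\tfrac23+e^{-\Omega(n)}. \]
\end{theorem}

\begin{IEEEproof}
Take $a=a_2$, and average Theorem \ref{thm:three} over ordered triples of distinct codewords. This shows that the mean of $V(c,c')$ over ordered pairs of distinct codewords is at least $1/3$.

Apply Lemma \ref{lem:compare} to the set of supersequences of $c'$. When $c$ is sent through $\UIC_t$, the output contains $c'$ with probability at least $V(c,c')-\Pr[T_a>t]$. Therefore
\[ \frac13-\Pr[T_a>t]\le\E\,\frac{\Lambda-1}{M-1}\le\frac{J-1}{M-1}+\Pr[\Lambda>J]. \]
Since $\tau>2a$, we have $\Pr[T_a>t]=e^{-\Omega(n)}$. The last claim is the case $J=1$.
\end{IEEEproof}

\section{Codes for Insertions}

In this section we show that codes of positive rate reach the thresholds of Section III.

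\begin{theorem}\label{thm:codes}
For every $q\ge2$ there is a constant $\gamma_q>0$ with the following property. Fix $0\le\tau<\tau_q$. For all sufficiently large $n$, there is a code $C\subseteq\F_q^n$ with
\[ \log_2|C|\ge\gamma_q(\tau_q-\tau)^5\,n \]
and $W_{\UIC_t}(C)\ge1-e^{-\Omega(n)}$ for all $t\le\tau n$.

The code has a polynomial-time encoder and decoder. Given any supersequence of a codeword $c$, the decoder returns $c$ or reports failure. On $\UIC_t$ with $t\le\tau n$, it reports failure with probability $e^{-\Omega(n)}$ for every $c$.
\end{theorem}

The construction uses two words $w_0$ and $w_1$. After random insertions, $r$ copies of either word are unlikely to contain more than $r$ copies of either word. Moreover, $r$ copies of $w_0$ are likely to contain noticeably fewer than $r$ copies of $w_1$. When a wrong codeword is matched against the output, it therefore falls behind in some places and cannot catch up in the others.

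\subsection{Blocking Words}

Let $D$ be a positive integer, let $1/2\le b\le1$, and suppose $a=b-1/D>0$. For a function $\alpha$ on $\F_q$, let $\alpha(x)$ be the sum of its values on the symbols of $x$.

We say that $x$ \textit{blocks} $z$ if there are functions $\alpha:\F_q\to[1/2,\infty)$ and $\beta:\F_q\to[0,2]$ such that $\alpha(x)\le\beta(z)$ and
\begin{equation}\label{eq:weights}
(b+[\sigma=\sigma'])\,\beta(\sigma')\le\alpha(\sigma)
\end{equation}
for every symbol $\sigma$ of $x$ and every symbol $\sigma'$ of $z$. Here $[\sigma=\sigma']$ is $1$ if the symbols agree and $0$ otherwise. Taking $\beta=1$, with $\alpha=b$ or $\alpha=1+b$, shows that $x$ blocks $z$ in each of the following cases:
\begin{itemize}
\item[(i)] $x$ and $z$ share no symbol and $|z|\ge b|x|$;
\item[(ii)] $|z|\ge(1+b)|x|$.
\end{itemize}

The next lemma is an exponential-moment bound along the greedy matching. This is a standard method, used for Markov codewords in \cite{CDR}.

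\begin{lemma}\label{lem:block}
If $x$ blocks $z$, then $V(x,z)\le\exp(-|x|/(64D^2))$.
\end{lemma}

\begin{IEEEproof}
Let $\lambda=1/(8D)$ and $\alpha'=(1-\frac1{4D})\alpha$. For suffixes $\bar x$ of $x$ and $\bar z$ of $z$, put
\[ F(\bar x,\bar z)=\exp\big(\lambda\alpha'(\bar x)-\lambda\beta(\bar z)\big). \]
We prove $V(\bar x,\bar z)\le F(\bar x,\bar z)$ by induction on $|\bar x|+|\bar z|$. If $\bar z$ is empty, then $F\ge1$. If only $\bar x$ is empty, then $V=0$.

Otherwise, let $\sigma,\sigma'$ be the first symbols of $\bar x,\bar z$. Put $\iota=[\sigma=\sigma']$ and $\xi=\lambda\beta(\sigma')\le\frac1{4D}$. By \eqref{eq:weights} and $b+\iota\le2$,
\[ \lambda\alpha'(\sigma)\ge\big(b+\iota-\tfrac1{2D}\big)\xi=\big(a+\iota+\tfrac1{2D}\big)\xi. \]
Lemma \ref{lem:rec} and the inductive hypothesis give
\begin{align*}
(1+a)\frac{V(\bar x,\bar z)}{F(\bar x,\bar z)}&\le ae^{\xi}+e^{\iota\xi-\lambda\alpha'(\sigma)}\\
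&\le ae^{\xi}+e^{-(a+\frac1{2D})\xi}\\
&\le1+a-\frac{\xi}{2D}+2\xi^2\le1+a,
\end{align*}
where the third line uses $e^u\le1+u+u^2$ for $|u|\le1$. This completes the induction.

Finally, $\beta(z)\ge\alpha(x)\ge|x|/2$, so $F(x,z)\le\exp(-\lambda|x|/(8D))$.
\end{IEEEproof}

\subsection{Two Periodic Patterns}

For the rest of Section IV, fix $0\le\tau<\tau_q$. Let $D$ be the least integer with $D\ge20$ and $3/D\le(\tau_q-\tau)/q$. Let $b$ be the largest multiple of $1/D$ with $b\le a_q-1/D$, and let $a=b-1/D$. Then $qa>\tau$ and $b>0.65$. For $q\ge3$ we have $b=1-1/D$.

Let $H$ be a positive integer, to be chosen later, and put
\[ \ell=HD^4,\qquad\eta=8De^{-HD/64},\qquad\theta=1-\frac1{3D}. \]

For $q\ge3$, let $\mathbf0,\mathbf1,\mathbf2$ denote $\ell/D$ copies of the symbols $0,1,2$. Define
\[ w_0=(\mathbf{01})^{2D},\qquad w_1=(\mathbf{01})^D\,\mathbf2^{2D}. \]
For $q=2$, let $A=b(1+b-b^2)\ell$ and $B=b^3\ell$. Define
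\[ w_0=0^A1^B,\qquad w_1=1^{A/b}\,0^{B/b}. \]
In the binary case $|w_0|=b(1+b)\ell$ and $|w_1|=(1+b)\ell$. All the lengths used here and below are integers, since $b^j\ell$ is an integer for $0\le j\le4$. For every $q$, both words have length between $\ell$ and $4\ell$, and neither is a prefix of the other.

\begin{lemma}\label{lem:pair}
For all integers $r\ge1$ and all $g,g'\in\{0,1\}$,
\begin{equation}\label{eq:nogain}
V(w_g^r,w_{g'}^{r+1})\le r\eta.
\end{equation}
Moreover, for every integer $s\ge\theta r+1$,
\begin{equation}\label{eq:loss}
V(w_0^r,w_1^s)\le r\eta.
\end{equation}
\end{lemma}

\begin{IEEEproof}
Call $(x,z)$ a \textit{long pair} if $x$ blocks $z$ and $|x|\ge\ell/D$. By Lemma \ref{lem:block}, a long pair has $V(x,z)\le\eta/(8D)$. By \eqref{eq:mono} we may extend the first argument of $V$ and pass to a substring of the second. By \eqref{eq:split} it then suffices to cut the two words into at most $8Dr$ long pairs. The case $(g,g')=(0,1)$ of \eqref{eq:nogain} follows from \eqref{eq:loss}, so we omit it.

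\textit{The case $q\ge3$.} The word $w_0^{r+1}$ has the substring $(\mathbf{10})^{2Dr}$, which differs in every position from $w_0^r$ and from $w_1^r$. The word $w_1^{r+1}$ has the substring $(\mathbf2^{2D}(\mathbf{01})^D)^r$, which differs in every position from $w_1^r$. In each of these three cases, cutting after every $\ell/D$ symbols gives $4Dr$ long pairs of type (i). This proves \eqref{eq:nogain}.

For \eqref{eq:loss}, we may take $s=\lceil\theta r\rceil+1\le2r$. Then $(2D+1)s\ge2Dr+1$, so $w_0^r$ is a substring of
\[ \big((\mathbf{10})^D(\mathbf{10})^{D+1}\big)^s. \]
Compare this word with $w_1^s$. Pair each $(\mathbf{10})^D$ with $(\mathbf{01})^D$ run by run, and pair each $(\mathbf{10})^{D+1}$ with $\mathbf2^{2D}$. Since $b(2D+2)\le2D$, all of these are long pairs of type (i). There are $(2D+1)s\le8Dr$ of them.

\textit{The case $q=2$.} The word $w_0^{r+1}$ has the substring $(1^B0^A)^r$. Cut $w_0=0^A1^B$ and $1^B0^A$ into the three pairs
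\[ (0^{B/b},\,1^B),\quad(0^{A-B/b},\,0^{A-bB}),\quad(1^B,\,0^{bB}). \]
The first and third are of type (i). The second is of type (ii), because
\[ A-B/b=b(1-b^2)\ell,\quad A-bB=(1+b)\,b(1-b^2)\ell. \]
As $0.65<b<0.755$, the first word of each pair has length at least $\ell/4$, so the pairs are long. This proves \eqref{eq:nogain} for $g=g'=0$.

Exchanging the two symbols and dividing all lengths by $b$ proves it for $g=g'=1$. For $(g,g')=(1,0)$, cut $w_1^r$ and $w_0^r$ into the long pairs $(1^{A/b},0^A)$ and $(0^{B/b},1^B)$, which are of type (i).

For \eqref{eq:loss}, use the weights
\begin{align*}
\alpha(0)&=b(1+b),&\alpha(1)&=(1+b)^2,\\
\beta(0)&=b,&\beta(1)&=1+b.
\end{align*}
They satisfy \eqref{eq:weights} for all four pairs of symbols. Substituting the run lengths gives
\[ \alpha(w_0)=b^2(1+b)(1+2b)\ell,\qquad\beta(w_1)=(1+2b)\ell. \]
So $(w_0^r,w_1^s)$ is itself a long pair whenever $s\ge b^2(1+b)r$. The function $u^2(1+u)$ equals $1$ at $a_2$ and has derivative greater than $1$ on $[b,a_2]$. Since $b\le a_2-1/D$, we get $b^2(1+b)\le1-1/D\le\theta$, which proves \eqref{eq:loss}.
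\end{IEEEproof}

\subsection{The Code and Its Decoder}

We use the following result of Schulman and Zuckerman \cite{SZ}; see also \cite{GL}. There are absolute constants $C_0,\delta_0>0$ such that, for every sufficiently large $h$, there is a binary code with $2^h$ words and length at most $C_0h$ that can be encoded, and decoded from any $\delta_0h$ insertions and deletions, in polynomial time.

Call a binary word \textit{balanced} if half of its symbols are ones. For large even $N$, take $h=\lfloor N/(2C_0)\rfloor$, and append ones and zeros to each codeword to make it balanced and of length $N$. Call the resulting code $O_N$.

Truncating two words to a common length at most doubles their Levenshtein distance, so $O_N$ can be decoded by truncating first. Hence there are absolute constants $\rho,\delta>0$ such that $|O_N|\ge2^{\rho N}$, and each $m\in O_N$ can be recovered in polynomial time from any $m'\in\F_2^N$ with $d_L(m,m')\le\delta N$. In particular, distinct words of $O_N$ are at distance more than $\delta N$.

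Put $k=\lceil74D/\delta\rceil$. Choose $H$ so large that
\begin{equation}\label{eq:H}
12(1+q)\,k^{5/2}\sqrt\eta\le1/4.
\end{equation}
Since $\eta=8De^{-HD/64}$, one value of $H$, depending only on $q$, works for all $D\ge20$.

For $m=m_1\cdots m_N\in\F_2^N$, define
\[ \Phi(m)=w_{m_1}^k\,w_{m_2}^k\cdots w_{m_N}^k. \]
The map $\Phi$ is injective, and it sends balanced words to words of length $Nk(|w_0|+|w_1|)/2$. Let $N$ be the largest even integer for which this length is at most $n$. The code $C$ consists of the words $\Phi(m)$ with $m\in O_N$, padded with zeros to length $n$. The padding has length less than $8k\ell$.

We next describe the typical outputs. For $g\in\{0,1\}$, call a word \textit{$g$-regular} if it has length at most $4(1+q)k\ell/\eta$ and can be cut into $k$ possibly empty \textit{cells} with the following property. Whenever $r\ge1$ consecutive cells together contain $w_{g'}^s$ as a subsequence, for some $g'\in\{0,1\}$, we have
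\begin{equation}\label{eq:regular}
s\le r,\quad\text{and also}\quad s\le\theta r+1\ \text{ if }(g,g')=(0,1).
\end{equation}

We say that $y$ \textit{fits} $m\in\F_2^N$ if $y$ can be cut as $y_1\cdots y_N$ so that the pieces $y_i$ that are not $m_i$-regular have total length at most $\ell N$. The point of this definition is that it controls all competing codewords at once.

\begin{lemma}\label{lem:fit}
Let $m,m'\in\F_2^N$ be balanced. If $y$ fits $m$ and $\Phi(m')\preceq y$, then $d_L(m,m')\le\delta N$.
\end{lemma}

The proof counts the copies of $w_0$ and $w_1$ embedded in each piece of $y$, and then extracts a common subsequence of $m$ and $m'$ using K\H{o}nig's theorem. It appears in the appendix.

\begin{lemma}\label{lem:typical}
Let $m\in O_N$ and $t\le\tau n$. If the codeword of $m$ is sent through $\UIC_t$, the output fits $m$ with probability $1-e^{-\Omega(n)}$, uniformly in $m$ and $t$.
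\end{lemma}

\begin{IEEEproof}
Let $c$ be the codeword. A subsequence of a $g$-regular word is $g$-regular, so the set of words that do not fit $m$ is closed under taking supersequences. Since $qa>\tau$, Lemma \ref{lem:compare} reduces the claim to the same statement for $Y_a^+(c)$.

Cut $Y_a^+(c)$ as $y_1\cdots y_N$. For $i<N$, the piece $y_i$ is the output $Y_a(w_{m_i}^k)$ of the $i$th factor of $\Phi(m)$, and $y_N$ is the remainder. The last piece consists of a bounded number of symbols and bursts. So $|y_N|\le\ell N/2$ except with probability $e^{-\Omega(N)}$.

For $i<N$, take as cells the outputs of the $k$ copies of $w_{m_i}$. There are at most $k^2$ intervals of cells. By Lemma \ref{lem:pair}, each violates \eqref{eq:regular} with probability at most $3k\eta$. Also $\E|y_i|\le4(1+q)k\ell$, so by Markov's inequality the length condition fails with probability at most $\eta$. Hence $y_i$ fails to be $m_i$-regular with probability at most $4k^3\eta$.

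Let $Z_i=|y_i|$ if $y_i$ is not $m_i$-regular, and let $Z_i=0$ otherwise. The length of one symbol together with its burst has second moment at most $2(1+q)^2$. Thus $(\E|y_i|^2)^{1/2}\le6(1+q)k\ell$. The Cauchy--Schwarz inequality and \eqref{eq:H} give
\[ \E Z_i\le6(1+q)k\ell\sqrt{4k^3\eta}\le\ell/4. \]
The $Z_i$ are independent. Each has one of two distributions, which do not depend on $n$ and have exponential tails. By Chernoff's bound, $\sum_{i<N}Z_i\le\ell N/2$ except with probability $e^{-\Omega(N)}$. The lemma follows because $N=\Theta(n)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:codes}]
We have $\log_2|C|\ge\rho N$ and $N\ge n/(4k\ell)-2$. Also $k\ell=O(D^5)$ and $D=O(1/(\tau_q-\tau))$, with constants depending only on $q$. This gives the stated size. Encoding consists of the outer encoder followed by $\Phi$ and padding.

Given a supersequence $y$ of a codeword, the decoder proceeds as follows.
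\begin{enumerate}
\item Find a balanced $m'\in\F_2^N$ with $\Phi(m')\preceq y$.
\item Run the decoder of $O_N$ on $m'$. Report failure unless it returns some $\hat m\in O_N$ within its time bound.
\item If $y$ fits $\hat m$, return the codeword of $\hat m$. Otherwise report failure.
\end{enumerate}

Step 1 is a dynamic program. For each length and weight, it stores the shortest prefix of $y$ containing the image under $\Phi$ of some word of that length and weight. Step 3 is also a dynamic program. For each $i$ and each prefix of $y$, it stores the least total length of non-regular pieces in a cut of that prefix into $i$ pieces. The regular words form a finite set that does not depend on $n$, so both steps take polynomial time.

Suppose the decoder returns the codeword of $\hat m$. By Lemma \ref{lem:fit}, every $m\in O_N$ with $\Phi(m)\preceq y$ has $d_L(\hat m,m)\le\delta N$, and so equals $\hat m$. Thus the returned codeword is the only codeword that is a subsequence of $y$.

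Now suppose that $y$ fits the transmitted word $m$. Lemma \ref{lem:fit} gives $d_L(m,m')\le\delta N$, so $\hat m=m$ and the test in Step 3 succeeds. By Lemma \ref{lem:typical}, this happens with probability $1-e^{-\Omega(n)}$. This proves the claims about both the decoder and $W_{\UIC_t}(C)$.
\end{IEEEproof}

Combining the two sections, we obtain the number of reliably decodable codewords away from the critical values.

\begin{cor}\label{cor:phase}
Fix $q\ge2$, $\tau\ge0$ and $0<\varepsilon<1/3$, and let $t=\lfloor\tau n\rfloor$. For all sufficiently large $n$, the largest size of a code $C\subseteq\F_q^n$ with $W_{\UIC_t}(C)\ge1-\varepsilon$ is
\[ \begin{cases}2^{\Theta(n)}&\text{if }\tau<\tau_q,\\ 2&\text{if }q=2\text{ and }\tau_2<\tau<2,\\ 1&\text{if }\tau>q.\end{cases} \]
The same holds with $U$ in place of $W$.
\end{cor}

\begin{IEEEproof}
The first case is Theorem \ref{thm:codes}, and the third follows from \eqref{eq:two}. In the second, Theorem \ref{thm:upper} rules out three or more codewords. The code $\{0^n,1^n\}$ attains \eqref{eq:two}, whose right side tends to one for $\tau<2$.
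\end{IEEEproof}

\section{Observations}

The constant $2/3$ in Theorem \ref{thm:upper} cannot be lowered anywhere in the interval $\tau_2<\tau<2$.

\begin{lemma}\label{lem:tight}
Fix $0\le\tau<2$. For all sufficiently large $n$, there is a code $C\subseteq\F_2^n$ with three codewords and $U_{\UIC_t}(C)\ge2/3-e^{-\Omega(n)}$ for all $t\le\tau n$.
\end{lemma}

\begin{IEEEproof}
Choose a new integer $D\ge3$ such that $b=1-1/D$ and $a=1-2/D$ satisfy $2a>\tau$. Let $c_1$ have $2D$ runs, with lengths as equal as possible, and let $c_2$ be its complement. Let $c_3$ have $2D+1$ runs, with lengths as equal as possible. Put $C=\{c_1,c_2,c_3\}$.

Let $c\in\{c_1,c_2\}$ and $c'\in C\setminus\{c\}$. Form $\tilde c$ by repeating the last symbol of $c$ once, so that $Y_a^+(c)$ is distributed as a prefix of $Y_a(\tilde c)$. The word $c'$ has $2D$ consecutive runs beginning with the symbol opposite to the first symbol of $c$. Since $b<2D/(2D+1)$, for large $n$ each run of $\tilde c$ blocks the corresponding one of these runs, by (i).

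Now \eqref{eq:mono}, \eqref{eq:split} and Lemma \ref{lem:block} give $V(\tilde c,c')=e^{-\Omega(n)}$. By Lemma \ref{lem:compare}, both $c_1$ and $c_2$ are uniquely decoded with probability $1-e^{-\Omega(n)}$.
\end{IEEEproof}

We next compare $\tau_q$ with $q-1$. By greedy matching, the fraction of words of length $n+t$ that contain a given word of length $n$ is
\[ \pi_{n,t}=\Pr[\mathrm{Bin}(n+t,1/q)\ge n]. \]
For $t=\lfloor\tau n\rfloor$, this is exponentially small if $\tau<q-1$, and it tends to one if $\tau>q-1$. A uniformly random input to $\UIC_t$ gives a uniformly random output. So for $\tau>q-1$, even two independent uniform codewords are confused with probability tending to one.

The other insertion channel of \cite{Mazooji} is $\USC_t$, whose output is uniform over the distinct supersequences of length $n+t$. It has the same possible outputs as $\UIC_t$, but its threshold is only $q-1$.

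\begin{lemma}
Let $t=\lfloor\tau n\rfloor$. If $\tau>q-1$, every code $C\subseteq\F_q^n$ has $U_{\USC_t}(C)\le(1+o(1))/|C|$. If $\tau<q-1$, there are codes of positive rate with $U_{\USC_t}(C)\to1$.
\end{lemma}

\begin{IEEEproof}
Each codeword has $\pi_{n,t}q^{n+t}$ equally likely outputs. The sets of uniquely decoded outputs of different codewords are disjoint. Hence $|C|\,U_{\USC_t}(C)\le1/\pi_{n,t}$, which proves the first claim.

For $\tau<q-1$, \cite{GHS} gives a family of codes of positive rate in which every word of length $n+t$ contains at most $J=n^{O(1)}$ codewords. Take a uniformly random subcode containing a fraction $1/(nJ)$ of the codewords, rounded down. Given the sent codeword and the output, the probability that the subcode has a second codeword contained in the output is at most $1/n$. So some subcode has $U_{\USC_t}\ge1-1/n$.
\end{IEEEproof}

Our results leave three questions open. The first is the best rate for $\tau<\tau_q$. We did not optimize the exponent in Theorem \ref{thm:codes}, and we do not know whether the best binary rate tends to zero as $\tau$ increases to $\tau_2$.

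The second is the behavior of binary codes exactly at the threshold, that is, for $t=\tau_2n+O(\sqrt n)$.

The third concerns small success probabilities. For $\tau_2<\tau<2$, must $U_{\UIC_t}(C)$ tend to zero for binary codes of positive rate? Theorem \ref{thm:upper} gives only $2/3+o(1)$.

\section{Conclusion}

We determined the zero-rate threshold for unique decoding on the uniform insertion channel over every alphabet. For $q\ge3$, codes of positive rate reach the two-codeword limit $\tau=q$ implied by \cite{Mazooji}. For $q=2$, the threshold is $1.50975\ldots$, and three codewords already force it. At every fixed $\tau$ below the threshold, positive rate is attained by efficient codes whose decoder never returns a wrong codeword.

\section{Appendix}

\subsection{Proof of Lemma \ref{lem:fit}}

\textbf{Lemma \ref{lem:fit}.} Let $m,m'\in\F_2^N$ be balanced. If $y$ fits $m$ and $\Phi(m')\preceq y$, then $d_L(m,m')\le\delta N$.

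\begin{IEEEproof}
Fix a cut $y=y_1\cdots y_N$ showing that $y$ fits $m$, and fix an embedding of $\Phi(m')$ in $y$. The word $\Phi(m')$ consists of $N$ groups, and group $j$ consists of $k$ copies of $w_{m'_j}$.

Call a copy \textit{kept} if its image lies inside a single piece $y_i$ that is $m_i$-regular. At most $N-1$ copies cross a boundary between pieces. Each copy has length at least $\ell$, so at most $N$ copies lie inside non-regular pieces. Thus all but at most $2N$ of the $kN$ copies are kept.

Let $s_{ij}$ be the number of kept copies from group $j$ that lie in $y_i$. Call $(i,j)$ an \textit{edge} if $s_{ij}>0$, and call $(m_i,m'_j)$ its \textit{type}. The embedding preserves order, so the edges form a chain in the coordinatewise order. In particular, there are at most $2N$ edges. Let $d_i$ be the number of edges with first coordinate $i$.

Fix the cells of each regular piece. For an edge $(i,j)$, let $r_{ij}$ be the number of cells in the smallest interval of cells of $y_i$ containing the images of these $s_{ij}$ copies. By \eqref{eq:regular}, $s_{ij}\le r_{ij}$. For fixed $i$, each of these intervals begins at or after the last cell of the previous one. Therefore
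\begin{equation}\label{eq:row}
\sum_js_{ij}\le\sum_jr_{ij}\le k+d_i,
\end{equation}
where the sums run over edges. Summing over $i$, and using $\sum_{i,j}s_{ij}\ge kN-2N$, we get
\begin{equation}\label{eq:slack}
\sum_{i,j}(r_{ij}-s_{ij})\le4N.
\end{equation}

Let $S_{gg'}$ be the sum of $s_{ij}$ over the edges of type $(g,g')$. On an edge of type $(0,1)$, \eqref{eq:regular} gives
\[ r_{ij}-s_{ij}\ge\frac{r_{ij}}{3D}-1\ge\frac{s_{ij}}{3D}-1. \]
All terms in \eqref{eq:slack} are nonnegative, so $S_{01}/(3D)-2N\le4N$. That is, $S_{01}\le18DN$.

Since $m$ is balanced, \eqref{eq:row} gives $S_{10}+S_{11}\le kN/2+2N$. Since $m'$ is balanced, $S_{01}+S_{11}\ge kN/2-2N$. Hence $S_{10}\le S_{01}+4N$, and
\begin{equation}\label{eq:equal}
S_{00}+S_{11}\ge kN-(36D+6)N.
\end{equation}

Consider the bipartite graph between pieces and groups formed by the edges of types $(0,0)$ and $(1,1)$. Let $\nu$ be the size of a largest matching. By K\H{o}nig's theorem, some $\nu$ vertices cover all edges of this graph. The sum of $s_{ij}$ at a group is at most $k$, and by \eqref{eq:row} the sum at piece $i$ is at most $k+d_i$. Thus
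\[ S_{00}+S_{11}\le k\nu+2N. \]
Together with \eqref{eq:equal}, this yields
\[ N-\nu\le\frac{(36D+8)N}{k}\le\frac{37DN}{k}\le\frac{\delta N}{2}. \]

A matching contained in a chain is strictly increasing in both coordinates. Each of its edges has $m_i=m'_j$, so it gives a common subsequence of $m$ and $m'$ of length $\nu$. Therefore $d_L(m,m')\le2(N-\nu)\le\delta N$.
\end{IEEEproof}

\end{document}
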